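\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Sharp finite-time stability and instability theorems for stochastic nonlinear systems with a sign-changing Lyapunov gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks which continuous, possibly sign-changing gains $\mu$ make the inequality $\cL V\le\mu(t)K(V)$ a valid test for finite-time stability in probability. We consider It\^o systems with continuous coefficients that satisfy a Lyapunov non-explosion condition. The function $V$ is positive definite and $C^{1,2}$ off the origin, and $1/K$ is integrable at zero. First, for concave $K$, such as $v^\kappa$ with $0\le\kappa<1$, we find the least upper bound, over all such systems, for the tail of the settling time. Second, we obtain an integral test on $\mu$ that is necessary and sufficient for all such systems with a unique zero solution to be finite-time stable. The test is much weaker than the uniformly asymptotically stable function (UASF) condition of Zhang and Yao, whose theorem we show to fail without an added hypothesis such as this uniqueness. When uniqueness is dropped, adding a second test gives the exact condition for solutions absorbed at the origin. Third, for nondecreasing $K$ with $1/K$ integrable on $(0,\infty)$ and a unique zero solution, the exact condition is that a truncated variation of $\int\mu$ be infinite. An example exhibits a threshold that is caused by noise alone.
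\end{abstract}

\noindent\emph{Keywords.} Stochastic nonlinear systems; finite-time stability; finite-time instability; indefinite Lyapunov inequality; settling-time distribution.

\section{Introduction}\label{S1}

An equilibrium is finite-time stable if it is Lyapunov stable and trajectories arrive at it after a finite time. For ordinary differential equations, the standard test is $\dot V\le-cV^\kappa$ with $0<\kappa<1$ \cite{BB}, and time-varying versions follow from the comparison principle \cite{Zhou20}. For an It\^o system, an inequality for the generator $\cL V$ restricts the drift of $V$ but leaves its diffusion free. It is therefore less clear what such an inequality guarantees.

The stochastic test $\cL V\le-cV^\kappa$ goes back to \cite{CJ,YKMY}. In \cite{YYK19} the power was replaced by a general rate $K(V)$ and the diffusion term was allowed to help. Time-varying systems were treated with multiple Lyapunov functions in \cite{YYK21}. Fixed-time and predefined-time versions appear in \cite{Min,ZX}; see also the review \cite{Bingol}. The work closest to ours is that of Zhang and Yao \cite{ZY}. Their Theorem~1 asserts finite-time stability in probability when
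\begin{equation}\label{eq:ZY}
\cL V\le\mu(t)V^\kappa
\end{equation}
and $\mu$ is a UASF in the sense of \cite{ZE}. Such a gain may change sign, but its primitive $M(t)=\int_{t_0}^t\mu(s)ds$ must tend to $-\infty$ at least linearly. To our knowledge, the existing stochastic finite-time criteria of this form are only sufficient, and the quantity they estimate is the mean settling time.

In this paper we find the exact conditions on $\mu$. Let $H(\ell)$ be the highest value that $M$ takes before it first reaches $-\ell$, and let $L(T)=-\min_{[t_0,T]}M$. Suppose that \eqref{eq:ZY} holds off the origin for a positive definite, radially unbounded $V$. We prove that the settling time $\rho$ satisfies
\begin{equation}\label{eq:intro}
P\{\rho>T\}\le\exp\Big(-\frac1{1-\kappa}\int_{y_0}^{y_0\vee L(T)}\frac{d\ell}{\ell+H(\ell)}\Big),\qquad y_0=\frac{V(t_0,x_0)^{1-\kappa}}{1-\kappa}.
\end{equation}
For every continuous $\mu$, every $y_0>0$ and every $T$, the right side is the supremum of the left side over all systems that satisfy these hypotheses. We then prove the following.
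\begin{enumerate}
\item All such systems whose zero solution is unique are finite-time stable in probability if and only if $\inf M=-\infty$ and $\int^\infty d\ell/(\ell+H(\ell))=\infty$. This includes every UASF, and also gains with $\limsup M(t)/t=+\infty$.
\item Without uniqueness, Theorem~1 of \cite{ZY} is false as stated (Example~\ref{ex1}). For solutions absorbed at the origin, the exact condition is that the same integral also diverge at zero.
\item Both characterizations and the sharp tail bound extend to every concave rate $K$. For the rates used in fixed-time stability, under non-explosion and uniqueness of the zero solution, the exact condition is that a downward truncated variation of $M$ be infinite.
\end{enumerate}
Necessity always refers to the test: when the condition on $\mu$ fails, some system satisfies the Lyapunov inequality and is not finite-time stable. Lyapunov functions are required to be differentiable only off the origin. For $1/2<\kappa<1$, the sharpness of \eqref{eq:intro} and the necessity in item~1 already hold with $V=x^2$.

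Several ideas come from elsewhere. For a constant gain, the supermartingale in Lemma~\ref{lem:super} and the moment bound that it gives belong to the theory of subgeometric ergodicity \cite{DFG}; see \cite{MW} for power rates. Formula \eqref{eq:intro} has the shape of the Az\'ema--Yor formula \cite{AY}, and our extremal systems imitate bold play \cite{DS}. Truncated variation is due to {\L}ochowski \cite{Lo}, and its link with two-sided reflection is studied in \cite{LG}. The new steps are to chain the supermartingales along the successive minima of $M$, and to attain the resulting bound, up to an arbitrarily small error, by It\^o systems with continuous coefficients.

Section~\ref{S2} contains the preliminaries. Section~\ref{S3} proves the stability theorems, and Section~\ref{S4} proves the matching instability theorems. Section~\ref{S5} gives an example, and Section~\ref{S6} concludes.

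\medskip\noindent{\bf Notations:} $|x|$ is the Euclidean norm. We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum, and $a^\pm=(\pm a)\vee0$. Also $E[X;A]=E[X1_A]$ and $\inf\emptyset=\infty$. A function $U(t,x)$ is positive definite if $U(t,0)=0$ and $U(t,x)>0$ for $x\ne0$. It is radially unbounded if $U(t,x)\to\infty$ as $|x|\to\infty$, uniformly on bounded time intervals. We put $I_T=[t_0,T]$ for $T<\infty$ and $I_\infty=[t_0,\infty)$. For $T=\infty$, the event $\{\rho>T\}$ means $\{\rho=\infty\}$.

\section{Preliminaries}\label{S2}

Fix an initial time $t_0$ and consider the system
\begin{equation}\label{eq:sys}
dx(t)=f(t,x(t))dt+g(t,x(t))dW(t),\qquad x(t_0)=x_0\in\R^r.
\end{equation}
Here $W$ is a standard Wiener process, and $f$ and $g$ are continuous on $[t_0,\infty)\times\R^r$ and vanish at $x=0$. The generator is
\[
\cL V=V_t+V_xf+\tfrac12\operatorname{Tr}(g^TV_{xx}g).
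\]
A \emph{solution} is a weak solution defined on $[t_0,\infty)$. Its settling time is $\rho=\inf\{t\ge t_0:x(t)=0\}$. A solution is \emph{absorbed} if, almost surely, $x(t)=0$ for all $t\ge\rho$. Stopping any solution at $\rho$ produces an absorbed solution.

\begin{definition}[\cite{YKMY,YYK19}]\label{def:fts}
The trivial solution of \eqref{eq:sys} is \emph{finite-time stable in probability} if a solution exists for every $x_0$ and the following hold.
\begin{enumerate}
\item[(i)] Every solution is absorbed and satisfies $P\{\rho<\infty\}=1$.
\item[(ii)] For all $\varepsilon,R>0$ there is $\delta>0$ such that every solution with $|x_0|<\delta$ satisfies $P\{|x(t)|<R\text{ for all }t\ge t_0\}\ge1-\varepsilon$.
\end{enumerate}
If (i) and (ii) are required only of absorbed solutions, we speak of finite-time stability in probability \emph{for absorbed solutions}.
\end{definition}

\begin{definition}[\cite{ZE}, in the form used in \cite{ZY}]\label{def:uasf}
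A continuous function $\mu$ is a \emph{UASF} if there are $c_\mu>0$ and $d_\mu\ge0$ such that $\int_{t_0}^t\mu(s)ds\le d_\mu-c_\mu(t-t_0)$ for all $t\ge t_0$.
\end{definition}

\begin{definition}
A \emph{rate} is a nondecreasing $C^1$ function $K:(0,\infty)\to(0,\infty)$ with $\int_0^1ds/K(s)<\infty$. We put
\[
F(v)=\int_0^v\frac{ds}{K(s)},\qquad\Theta=F(\infty),\qquad G=F^{-1}:[0,\Theta)\to[0,\infty),\qquad h=\frac{G'}{G}.
\]
\end{definition}

On $(0,\Theta)$ we have $G'=K(G)$ and $G''=K'(G)G'$. If $K$ is concave, then $K(v)/v$ is nonincreasing. In that case $\Theta=\infty$, the function $h=(\ln G)'$ is nonincreasing, and
\begin{equation}\label{eq:h}
\int_0^1h(y)dy=\int_1^\infty h(y)dy=\infty.
\end{equation}
For $K(v)=v^\kappa$ with $0\le\kappa<1$, we have $G(y)=(y/p)^p$ and $h(y)=p/y$, where $p=1/(1-\kappa)$. The fixed-time rates $av^\kappa+bv^\lambda$, with $a,b>0$ and $0\le\kappa<1<\lambda$, have $\Theta<\infty$.

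Throughout, $\mu:[t_0,\infty)\to\R$ is continuous and $K$ is a rate. We use three assumptions.
\begin{enumerate}
\item[\bf A1:] There is a radially unbounded $U\in C^{1,2}$ with $U\ge1$ such that, for each finite $T$, $\cL U\le C_TU$ on $I_T\times\R^r$ for some constant $C_T\ge0$.
\item[\bf A2:] There is a continuous positive definite $V(t,x)$, of class $C^{1,2}$ on $\{x\neq0\}$, such that
\[
\cL V(t,x)\le\mu(t)K(V(t,x)),\qquad t\ge t_0,\ x\ne0.
\]
\item[\bf A3:] The only solution with $x_0=0$ is $x\equiv0$.
\end{enumerate}

\begin{remark}\label{rem:ass}
(i) If $K$ is concave and $V$ is radially unbounded, then A2 implies A1. Indeed $K(v)\le K(1)(1+v)$, so we can take $U=1+\zeta(x)V$, where $\zeta\ge0$ is smooth, vanishes near $0$ and equals $1$ for $|x|\ge1$. Thus the hypotheses of \cite[Theorem~1]{ZY} imply A1 and A2.

(ii) A3 is necessary for finite-time stability in probability, by Definition~\ref{def:fts} with $x_0=0$. It holds whenever solutions are unique in law. By It\^o's formula, it also holds if some positive definite $U_0\in C^{1,2}$ satisfies $\cL U_0\le l(t)U_0$ with $l$ continuous.
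\end{remark}

The next lemma uses standard arguments.

\begin{lemma}\label{lem:exist}
Under A1, system \eqref{eq:sys} has a solution for every $x_0$. If A3 also holds, then every solution is absorbed. Moreover, any solutions $x^n$ with $x^n(t_0)\to0$ then satisfy $P\{\max_{I_T}|x^n|\ge R\}\to0$ for all $T<\infty$ and $R>0$.
\end{lemma}

\begin{proof}
An equation with continuous coefficients has a weak solution up to its explosion time \cite[Chapter~IV, Theorem~2.3]{IW}; we apply this to the pair $(t,x)$. For $k>|x_0|$, It\^o's formula for $e^{-C_Tt}U$ gives
\begin{equation}\label{eq:contain}
P\Big\{\sup_{I_T}|x|\ge k\Big\}\le\frac{e^{C_T(T-t_0)}U(t_0,x_0)}{\min\{U(t,x):t\in I_T,\ |x|=k\}}.
\end{equation}
The right side tends to zero as $k\to\infty$, so there is no explosion.

Assume A3. The process $z(t)=x(t)-x(t\wedge\rho)$ equals $0$ up to $\rho$ and $x(t)$ afterwards. Since $f$ and $g$ vanish at the origin, $z$ solves \eqref{eq:sys} with $z(t_0)=0$. Hence $z\equiv0$, and $x$ is absorbed.

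On $I_T$, the processes $x^n$ stopped on leaving a fixed ball have uniformly bounded coefficients. By Kolmogorov's criterion and \eqref{eq:contain}, the laws of the $x^n$ are tight in $C([t_0,\infty);\R^r)$. For $\psi\in C_c^2(\R^r)$, the expression $\psi(x(t))-\int_{t_0}^t\cL\psi(s,x(s))ds$ is a bounded continuous functional of the path. So every limit law solves the martingale problem from $0$, and is therefore the law of a weak solution \cite[Section~5.4]{KS}. By A3, $x^n$ converges in law to the zero path.
\end{proof}

\section{Finite-time stability theorems}\label{S3}

This section gives the settling-time estimates and the sufficient conditions. Assume A1 and A2. For a solution with $x_0\ne0$, put
\[
M(t)=\int_{t_0}^t\mu(s)ds,\qquad Y(t)=F(V(t,x(t))),\qquad y_0=Y(t_0),\qquad N(t)=Y(t\wedge\rho)-M(t\wedge\rho).
\]
All the estimates rest on the following lemma.

\begin{lemma}\label{lem:super}
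Let $t_0\le s<t$ and $a\ge\max_{[s,t]}M$. Then $1_{\{\rho>s\}}(N(u)+a)$, $u\in[s,t]$, is a continuous nonnegative supermartingale. If $K$ is concave, so is $1_{\{\rho>s\}}G(N(u)+a)$.
\end{lemma}

\begin{proof}
Work on $\{\rho>s\}$. There $N(u)+a\ge Y(u\wedge\rho)\ge0$. Put $q=V_xg/K(V)$. Before $\rho$, It\^o's formula and A2 give
\[
dN=\beta\,du+q\,dW,\qquad\beta=\frac{\cL V}{K(V)}-\mu-\frac12K'(V)|q|^2\le-\frac12K'(V)|q|^2\le0.
\]
Suppose that $K$ is concave and put $Z=G(N+a)$. Then $Z\ge V$, so the drift of $Z$ is
\[
K(Z)\Big(\beta+\frac12K'(Z)|q|^2\Big)\le\frac12K(Z)\big(K'(Z)-K'(V)\big)|q|^2\le0.
\]
Stop both processes at the first time $u\ge s$ with $|x(u)|\notin(1/k,k)$. The stopped stochastic integrals are martingales, and these times increase to $\rho$. The conditional Fatou lemma gives the supermartingale inequalities. Integrability at time $s$ follows from the case $s=t_0$ with a larger $a$.
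\end{proof}

For $\ell>0$ and $T\in(t_0,\infty]$, define
\[
\tau(\ell)=\inf\{t\ge t_0:M(t)=-\ell\},\qquad L(T)=\sup_{I_T}(-M).
\]
When $\tau(\ell)<\infty$, put $H(\ell)=\max_{[t_0,\tau(\ell)]}M\ge0$. For concave $K$, define
\[
\varphi(\ell)=\begin{cases}h(\ell+H(\ell)),&\tau(\ell)<\infty,\\0,&\tau(\ell)=\infty,\end{cases}
\qquad B(T,y)=\exp\Big(-\int_y^{y\vee L(T)}\varphi(\ell)d\ell\Big).
\]
The function $\varphi$ is nonincreasing, and $B(\infty,y)=\exp(-\int_y^\infty\varphi)$.

\begin{theorem}\label{th:tail}
Suppose that A1 and A2 hold with a concave rate $K$. Then every solution with $x_0\ne0$ satisfies
\begin{equation}\label{eq:tail}
P\{\rho>T\}\le B(T,y_0),\qquad t_0<T\le\infty.
\end{equation}
\end{theorem}

\begin{proof}
The case $T=\infty$ follows by a limit, and the bound is trivial if $L(T)\le y_0$. So let $T<\infty$ and $L(T)>y_0$. Take a partition $y_0=\ell_0<\dots<\ell_k=L(T)$. Write $\tau_i=\tau(\ell_i)\le T$ and $H_i=H(\ell_i)$, and put
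\[
e_i=\frac{E[G(N(\tau_i)+H_i);\rho>\tau_i]}{G(\ell_i+H_i)}.
\]
On $\{\rho>\tau_i\}$ we have $N(\tau_i)=Y(\tau_i)+\ell_i>\ell_i$. Hence $P\{\rho>T\}\le P\{\rho>\tau_k\}\le e_k$. Lemma~\ref{lem:super} on $[t_0,\tau_0]$, with $a=H_0$, gives $e_0\le1$.

Let $1\le i\le k$. Since $h$ is nonincreasing and $H_i\ge H_{i-1}$, the ratio $G(n+H_i)/G(n+H_{i-1})$ is nonincreasing in $n>0$. Apply Lemma~\ref{lem:super} on $[\tau_{i-1},\tau_i]$ with $a=H_i$, and then use this monotonicity:
\begin{align*}
e_i\,G(\ell_i+H_i)&\le E[G(N(\tau_{i-1})+H_i);\rho>\tau_{i-1}]\\
&\le\frac{G(\ell_{i-1}+H_i)}{G(\ell_{i-1}+H_{i-1})}\,E[G(N(\tau_{i-1})+H_{i-1});\rho>\tau_{i-1}]
=e_{i-1}\,G(\ell_{i-1}+H_i).
\end{align*}
It follows that
\[
e_i\le e_{i-1}\exp\Big(-\int_{\ell_{i-1}}^{\ell_i}h(\ell+H_i)d\ell\Big)\le e_{i-1}\exp\big(-(\ell_i-\ell_{i-1})\varphi(\ell_i)\big).
\]
Thus $P\{\rho>T\}\le\exp(-\sum_i(\ell_i-\ell_{i-1})\varphi(\ell_i))$. These Riemann sums of the monotone function $\varphi$ converge to its integral as the mesh tends to zero.
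\end{proof}

The two integral tests are
\begin{align}
\int_1^\infty\varphi(\ell)d\ell&=\infty,\label{eq:Iinf}\\
\int_0^1\varphi(\ell)d\ell&=\infty.\label{eq:I0}
\end{align}
Condition \eqref{eq:Iinf} implies $\inf M=-\infty$. Condition \eqref{eq:I0} holds, for instance, if $\mu(t_0)<0$, since then $H(\ell)=0$ for small $\ell$.

\begin{theorem}\label{th:stab}
Suppose that A1 and A2 hold with a concave rate $K$, and that \eqref{eq:Iinf} holds. Then $P\{\rho<\infty\}=1$ for every solution, and:
\begin{enumerate}
\item[(a)] the trivial solution is finite-time stable in probability if and only if A3 holds;
\item[(b)] if \eqref{eq:I0} also holds, it is finite-time stable in probability for absorbed solutions, with or without A3.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim is \eqref{eq:tail} with $T=\infty$.

(a) Necessity was noted in Remark~\ref{rem:ass}. Assume A3. By Lemma~\ref{lem:exist}, solutions exist and are absorbed, so only Definition~\ref{def:fts}(ii) remains. Choose $t_1<t_2$ with $\mu<0$ on $[t_1,t_2]$, and put $c=M(t_1)-M(t_2)>0$. Apply the first part of Lemma~\ref{lem:super} with $a=M(t_1)$. On $\{\rho>t_1\}$ the supermartingale starts from $Y(t_1)$, and on $\{\rho>t_2\}$ it ends above $c$. Conditioning at time $t_1$ gives $P\{\rho>t_2\}\le E[1\wedge(Y(t_1)/c)]$. Therefore
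\[
P\Big\{\sup_{t\ge t_0}|x(t)|\ge R\Big\}\le P\Big\{\max_{[t_0,t_2]}|x|\ge R\Big\}+E\Big[1\wedge\frac{Y(t_1)}c\Big].
\]
By Lemma~\ref{lem:exist} and the continuity of $V$, both terms tend to zero along any sequence of solutions with $x_0\to0$. This proves (ii).

(b) Condition \eqref{eq:I0} forces $H(0+)=0$, since otherwise $\varphi\le h(H(0+))<\infty$. Fix $R>0$ and put
\[
v_R=\min\{V(t,x):t_0\le t\le\tau(1),\ |x|=R\}>0.
\]
Consider an absorbed solution with $|x_0|<R$ and $0<y_0<\ell\le1$. On $[t_0,\tau(\ell)]$, the supermartingale $G(N(t)+H(\ell))$ dominates $V(t,x(t))$. The maximal inequality and Theorem~\ref{th:tail} with $T=\tau(\ell)$ give
\[
P\Big\{\sup_{t\ge t_0}|x(t)|\ge R\Big\}\le\frac{G(\ell+H(\ell))}{v_R}+\exp\Big(-\int_{y_0}^\ell\varphi\Big).
\]
Choose $\ell$ to make the first term small. By \eqref{eq:I0}, the second term then tends to zero as $x_0\to0$.
\end{proof}

\begin{corollary}\label{cor:uasf}
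Suppose that A1 and A2 hold with a concave rate $K$ and a UASF $\mu$. Then \eqref{eq:Iinf} holds, and
\[
E\,G(c_\mu(\rho-t_0))\le G(y_0+d_\mu).
\]
In particular, for $K(v)=v^\kappa$ and $p=1/(1-\kappa)$,
\begin{equation}\label{eq:moment}
\big(E(\rho-t_0)^p\big)^{1/p}\le\frac{d_\mu}{c_\mu}+\frac{V(t_0,x_0)^{1-\kappa}}{c_\mu(1-\kappa)}.
\end{equation}
\end{corollary}

\begin{proof}
Every $\tau(\ell)$ is finite and $H\le d_\mu$, so \eqref{eq:h} gives \eqref{eq:Iinf}. Apply Lemma~\ref{lem:super} with $s=t_0$ and $a=d_\mu$, and let $t\to\infty$. Fatou's lemma gives $E\,G(d_\mu-M(\rho))\le G(y_0+d_\mu)$. Finally, $d_\mu-M(\rho)\ge c_\mu(\rho-t_0)$.
\end{proof}

We turn to rates with $\Theta<\infty$. The downward truncated variation of $M$ at level $\Theta$ is
\[
D(T)=\sup\sum_{i=1}^k\big(M(s_i)-M(t_i)-\Theta\big)^+,
\]
where the supremum is over all $k$ and all $s_1<t_1\le s_2<\dots\le s_k<t_k$ in $I_T$.

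\begin{theorem}\label{th:fixed}
Suppose that A1 and A2 hold with $\Theta<\infty$. Then every solution, whatever its initial value, satisfies
\[
P\{\rho>T\}\le e^{-D(T)/\Theta},\qquad t_0<T\le\infty.
\]
If $D(\infty)=\infty$, the trivial solution is finite-time stable in probability if and only if A3 holds.
\end{theorem}

\begin{proof}
Put $\varpi(u)=P\{\rho>u\}$ and $m(u)=E[Y(u);\rho>u]$, so that $m\le\Theta\varpi$. If $M\le M(u)$ on $[u,u']$, then Lemma~\ref{lem:super} with $a=M(u)$ gives
\begin{equation}\label{eq:m}
m(u')+(M(u)-M(u'))\varpi(u')\le m(u).
\end{equation}
Let $s<t$ satisfy $M(s)-M(t)=\Theta+\Delta$ with $\Delta>0$. For $0\le i\le k$, let $u_i$ be the last time in $[s,t]$ at which $M=M(s)-i\Delta/k$. These times increase with $i$, and $M\le M(u_i)$ on $[u_i,t]$. From \eqref{eq:m} and $m\le\Theta\varpi$ we get
\[
m(u_0)\le\Theta\varpi(s),\qquad\Big(1+\frac{\Delta}{k\Theta}\Big)m(u_i)\le m(u_{i-1}),\qquad\Theta\varpi(t)\le m(u_k).
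\]
Combining these and letting $k\to\infty$ gives $\varpi(t)\le e^{-\Delta/\Theta}\varpi(s)$. Since $\varpi$ is nonincreasing, these inequalities can be multiplied over nonoverlapping intervals. This proves the bound.

If $D(\infty)=\infty$, then $\rho<\infty$ almost surely and $\mu$ is negative somewhere. The proof of Theorem~\ref{th:stab}(a) did not otherwise use concavity, so it applies again.
\end{proof}

\begin{remark}\label{rem:compare}
(i) In \cite{ZY}, the right side of \eqref{eq:moment} is obtained as a bound for $E(\rho-t_0)$. For a constant gain, the passage to the $p$-th moment is known \cite{DFG,MW}. The exponent cannot be raised. Indeed, for $\mu\equiv-c$ and large $T$ we have $B(T,y_0)=(y_0/(c(T-t_0)))^p$. By Theorem~\ref{th:sharp} below, no higher moment can be bounded in terms of $c$, $\kappa$ and $y_0$.

(ii) The main inequality in Theorems~1 and~3 of \cite{YYK19} says that $\cL(F\circ V)\le-c$ off the origin. This is A2 for $F\circ V$, with the constant rate $1$ and $\mu\equiv-c$. Their other hypothesis gives A1 and A3. So Theorem~\ref{th:stab} and Corollary~\ref{cor:uasf} contain those results and extend them to sign-changing gains.

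(iii) Suppose that $\cL V\le l(t)V+\mu(t)V^\kappa$ with $l$ continuous. Then $V\exp(-\int_{t_0}^tl)$ satisfies A2 with rate $v^\kappa$ and gain $\mu(t)\exp(-(1-\kappa)\int_{t_0}^tl)$. Hence inequalities of this form are covered too.
\end{remark}

\begin{example}\label{ex1}
This example shows that Theorem~1 of \cite{ZY} needs an added hypothesis, such as A3. Let $t_0=0$ and $\mu(t)=2\cos t-1$. Then $M(t)=2\sin t-t$, so $\mu$ is a UASF. For the system
\[
dx=\tfrac12\mu(t)x^{1/3}dt,
\]
the function $V=x^2$ satisfies $\cL V=\mu(t)V^{2/3}$. For every $x_0>0$, however, $x(t)^{2/3}=x_0^{2/3}+M(t)/3$ on $[0,\pi/3]$. Hence $x(\pi/3)^{2/3}>(\sqrt3-\pi/3)/3>0.2$. Stability in probability fails, even for absorbed solutions. In the proof in \cite{ZY}, the radius $\delta(\varepsilon,R)$ is not available for small $R$ when $d_\mu>0$. The estimate of the mean settling time there is not affected.
\end{example}

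\section{Finite-time instability theorems}\label{S4}

This section shows that the bound \eqref{eq:tail} and the three conditions on $\mu$ cannot be improved. The systems we construct have noise only during short time windows. In each window the noise makes an almost fair bet, which either lifts $V$ to a prescribed level or sends it close to zero. The prescribed levels are described by a barrier.

\begin{definition}
A \emph{barrier} on $I_T$ is a function $b=M+n$ with the following properties. The function $n$ is a left-continuous step function whose jumps occur at times in $[t_0,T)$, finitely many in each bounded interval. All values and right limits of $b$ lie in $(0,\Theta)$.

For $T<\infty$, a \emph{singular barrier} has these properties on $[t,T]$ for every $t\in(t_0,T)$, and satisfies $b(t_0)=b(t_0+)=0$. In both cases, the \emph{weight} of $b$ is
\[
\Pi(b)=\prod_{s:\ b(s+)>b(s)}\frac{G(b(s))}{G(b(s+))}.
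\]
\end{definition}

\begin{lemma}\label{lem:real}
Let $K$ be any rate, let $b$ be a barrier or a singular barrier on $I_T$, and let $0<\varepsilon<1$. There is a scalar system \eqref{eq:sys} satisfying A1 and A2, with $V$ a strictly increasing unbounded function of $|x|$, that has the following property. For every solution with $x_0\ne0$ and $y_0\ge b(t_0)$, with probability at least $(1-\varepsilon)\Pi(b)$,
\[
\rho>T\qquad\text{and, if }T<\infty,\quad Y(T)\ge b(T).
\]
If $b$ is not singular, the system has pathwise unique solutions and satisfies A3. If, in addition, $K(v)=v^\kappa$ with $1/2<\kappa<1$, we can take $V=x^2$.
\end{lemma}

\begin{proof}
List the times of the upward jumps as $s_j$. Put $w_j=G(b(s_j))/G(b(s_j+))$, and choose $\varepsilon_j>0$ with $\sum_j\varepsilon_j\le\varepsilon$.

\emph{Step 1: one bet.} For $\alpha<n(s_j)<\beta$ and a continuous function $\theta$ on $[\alpha,\beta]$, put
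\[
S(z)=\int_\alpha^z\exp\Big(\int_\alpha^u\theta\Big)du,\qquad w(\alpha,\beta,\theta)=\frac{S(n(s_j))}{S(\beta)}.
\]
Let $\theta_j^*(z)=K'(G(z+M(s_j)))$. Since $K'(G)=G''/G'$,
\[
w(\alpha,\beta,\theta_j^*)=\frac{G(b(s_j))-G(\alpha+M(s_j))}{G(\beta+M(s_j))-G(\alpha+M(s_j))}.
\]
This tends to $w_j$ as $\alpha\downarrow-M(s_j)$ and $\beta\downarrow n(s_j+)$. Fix $\alpha_j$ and $\beta_j$ for which it exceeds $(1-\varepsilon_j)w_j$ and
\[
0<\alpha_j+M(s_j)<b(s_j),\qquad b(s_j+)<\beta_j+M(s_j)<\Theta\wedge2b(s_j+).
\]
Choose a polynomial $\theta_j$ with $\theta_j>\theta_j^*$ on $[\alpha_j,\beta_j]$, so close to $\theta_j^*$ that still $w(\alpha_j,\beta_j,\theta_j)>(1-\varepsilon_j)w_j$.

Next choose a window $J_j=[s_j,s_j']$, with $s_j<s_j'<T$, that contains no other jump of $b$. The windows are then disjoint. By continuity, we can take $J_j$ so short that on the strip
\[
\Sigma_j=\{(t,y):t\in J_j,\ \alpha_j\le y-M(t)\le\beta_j\}
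\]
we have
\begin{equation}\label{eq:strip}
0<y<\Theta\wedge2b(s_j+),\qquad\theta_j(y-M(t))\ge K'(G(y)).
\end{equation}

Let $\psi_j\in C^\infty(\R)$ be positive on $(\alpha_j,\beta_j)$ and zero elsewhere. Consider the auxiliary diffusion
\[
d\xi=-\tfrac12\theta_j(\xi)\psi_j(\xi)^2du+\psi_j(\xi)d\widetilde W(u),\qquad\xi(0)=n(s_j).
\]
It stays in $[\alpha_j,\beta_j]$. With $S$ formed from $\alpha_j$ and $\theta_j$, the process $S(\xi)$ is a bounded martingale. So $\xi$ converges, and the quadratic variation $\int_0^\infty(S'\psi_j)^2(\xi)du$ is finite. The limit of $\xi$ is therefore an endpoint, and it is $\beta_j$ with probability $w(\alpha_j,\beta_j,\theta_j)$. Since $\beta_j>n(s_j+)$, there is a finite $\Lambda_j>0$ with
\begin{equation}\label{eq:bet}
P\{\xi(\Lambda_j)\ge n(s_j+)\}\ge(1-\varepsilon_j)w_j.
\end{equation}
Choose a continuous $\lambda_j\ge0$ that vanishes outside the interior of $J_j$ and satisfies $\int\lambda_j^2dt=\Lambda_j$.

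\emph{Step 2: the equation for $Y$.} On $\Sigma_j$, put
\[
\sigma(t,y)=\lambda_j(t)\psi_j(y-M(t)),\qquad c(t,y)=\tfrac12\theta_j(y-M(t))\sigma(t,y)^2,
\]
and put $\sigma=c=0$ off the strips. Each compact subset of $[t_0,\infty)\times(0,\Theta)$ meets only finitely many strips; in the singular case this follows from \eqref{eq:strip} and $b(t_0+)=0$.

Choose a smooth $\chi:[t_0,\infty)\times(0,\Theta)\to[0,1]$ that equals $1$ on the strips and on the graph of $b$, and vanishes for $y$ near $\Theta$, locally uniformly in $t$. If $b$ is not singular, let $\chi$ also vanish for $y$ near $0$, locally uniformly in $t$. Consider
\begin{equation}\label{eq:Y}
dY=A(t,Y)dt+\sigma(t,Y)dW,\qquad A(t,y)=\mu^+(t)\chi(t,y)-\mu^-(t)-c(t,y).
\end{equation}
Its coefficients are continuous, and locally Lipschitz in $y\in(0,\Theta)$. By \eqref{eq:strip},
\begin{equation}\label{eq:LG}
AG'+\tfrac12\sigma^2G''=K(G)\big(\mu^+\chi-\mu^--c+\tfrac12K'(G)\sigma^2\big)\le\mu K(G).
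\end{equation}

\emph{Step 3: the equation for $x$.} Let $\Xi:[0,\Theta)\to[0,\infty)$ be a $C^1$ bijection with $\Xi(0)=\Xi'(0)=0$, which is smooth with $\Xi'>0$ on $(0,\Theta)$. For $x\ne0$ and $y=\Xi^{-1}(|x|)$, define
\[
f=\sgn(x)\big(\Xi'(y)A+\tfrac12\Xi''(y)\sigma^2\big),\qquad g=\sgn(x)\,\Xi'(y)\sigma,\qquad V=G(y).
\]
Put $f=g=V=0$ at $x=0$. Then $Y=F(V(x))$ solves \eqref{eq:Y} before $\rho$, and \eqref{eq:LG} gives A2. We must check that $f$ and $g$ are continuous at $x=0$.

If $b$ is not singular, then near $x=0$, locally uniformly in $t$, we have $g=0$ and $f=-\sgn(x)\Xi'(y)\mu^-$. So the coefficients are continuous, and no solution can leave the origin. Together with the local Lipschitz property off the origin, this gives pathwise uniqueness and A3. For $K(v)=v^\kappa$ with $\kappa>1/2$, the choice $\Xi=\sqrt G=(y/p)^{p/2}$ is admissible because $p>2$. It gives $V=x^2$.

If $b$ is singular, the function $Q(y)=1+\sup_t(\sigma+\sigma^2+|c|)(t,y)$ is bounded on compact subsets of $(0,\Theta)$. Choose $\Xi$ so that, near $0$, $\Xi''$ is positive, nondecreasing and so small that $\Xi''(y)Q(y)\to0$ as $y\to0$. Then $\Xi'(y)\le y\Xi''(y)$ there, and continuity follows.

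In both cases $g=0$ and $xf\le0$ for large $|x|$, locally uniformly in $t$. So A1 holds with $U=1+x^2$.

\emph{Step 4: survival.} Let $Y^j$ solve \eqref{eq:Y} on $J_j$ with $Y^j(s_j)=b(s_j)$. Then $Y^j-M$ has the law of $\xi$ run with the clock $\int_{s_j}^t\lambda_j^2$. In particular, $Y^j$ stays positive. The events $\Omega_j=\{Y^j(s_j')\ge b(s_j')\}$ depend on increments of $W$ over disjoint intervals, so they are independent. By \eqref{eq:bet},
\[
P\Big(\bigcap_j\Omega_j\Big)\ge\prod_j(1-\varepsilon_j)w_j\ge(1-\varepsilon)\Pi(b).
\]

By pathwise uniqueness in $(0,\Theta)$, solutions of the scalar equation \eqref{eq:Y} cannot cross. Outside the windows, $b$ itself solves \eqref{eq:Y} between its jumps. So the inequality $Y\ge b$ persists there, and downward jumps of $b$ preserve it. If $Y(s_j)\ge b(s_j)$, then $Y\ge Y^j>0$ on $J_j$, and on $\Omega_j$ we recover $Y(s_j')\ge b(s_j')$.

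We now argue by induction along the windows in their time order. For a barrier, the induction starts from $y_0\ge b(t_0)$. For a singular barrier, continuity of $Y$ gives $Y>b$ on an initial interval, which contains all but finitely many windows. In both cases, on $\bigcap_j\Omega_j$ we obtain $Y>0$ on $I_T$ and $Y\ge b$ outside the windows.
\end{proof}

\begin{theorem}\label{th:sharp}
Let $K$ be a concave rate and let $\mu$ be continuous.
\begin{enumerate}
\item[(a)] For all $y_0>0$, $T\in(t_0,\infty]$ and $0<\varepsilon<1$, there is a scalar system with pathwise unique solutions that satisfies A1--A3, and an initial value with $F(V(x_0))=y_0$, such that
\[
P\{\rho>T\}\ge(1-\varepsilon)B(T,y_0).
\]
In particular, if \eqref{eq:Iinf} fails, some such system has $P\{\rho=\infty\}>0$. For $K(v)=v^\kappa$ with $1/2<\kappa<1$, we can take $V=x^2$.
\item[(b)] If \eqref{eq:Iinf} holds and \eqref{eq:I0} fails, there is a scalar system satisfying A1 and A2 whose absorbed solutions violate Definition~\ref{def:fts}(ii).
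\end{enumerate}
\end{theorem}

\begin{proof}
Both parts use one construction. Take a strictly increasing sequence of positive levels $\ell_i$, and call $i$ \emph{active} if $\tau(\ell_i)\in I_T$. For active $i$, let $t_i^*$ be the first time at which $M=H(\ell_i)$; then $t_i^*<\tau(\ell_i)$. For the other $i$, put $t_i^*=\infty$. The sequence $t_i^*$ is nondecreasing. Define
\[
n(t)=\min\{\ell_i:t_i^*\ge t\},\qquad b=M+n.
\]
If $t\in I_T$ and $n(t)=\ell_i$, then $t<\tau(\ell_i)$, so $b(t)>0$. For active $i$, the function $n$ rises from $\ell_i$ to $\ell_{i+1}$ at time $t_i^*$, where $M=H(\ell_i)$. When several of these times coincide, the corresponding ratios of values of $G$ telescope. Hence
\begin{equation}\label{eq:cost}
-\ln\Pi(b)=\sum_{i\text{ active}}\int_{\ell_i}^{\ell_{i+1}}h(\ell+H(\ell_i))d\ell\le\sum_{i\text{ active}}(\ell_{i+1}-\ell_i)\varphi(\ell_i).
\end{equation}

(a) We may assume $B(T,y_0)>0$. Take $\ell_i=y_0+i\eta$ for $i\ge0$, where $\eta>0$. If $L(T)<\infty$, only finitely many indices are active. If $L(T)=\infty$, then $B(T,y_0)>0$ and \eqref{eq:h} force $H$ to be unbounded, so $t_i^*\to\infty$. In either case $b$ is a barrier with $b(t_0)=y_0$. Since $\varphi$ is nonincreasing, \eqref{eq:cost} gives
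\[
\Pi(b)\ge e^{-\eta\varphi(y_0)}B(T,y_0).
\]
Take $\eta$ small and apply Lemma~\ref{lem:real} with $\varepsilon/2$.

(b) Suppose first that $H(0+)>0$. The system $dx=2\mu(t)\sgn(x)|x|^{1/2}dt$ satisfies A1 and A2 with $V=G(|x|^{1/2})$. Before settling, $|x(t)|^{1/2}=y_0+M(t)$. So for every $x_0\ne0$, the quantity $|x|^{1/2}$ reaches $y_0+H(y_0)>H(0+)$ before $\rho$. This violates (ii).

Now suppose that $H(0+)=0$. Then $H(\ell)>0$ for all $\ell>0$, since otherwise $\varphi=h$ near zero and \eqref{eq:h} would give \eqref{eq:I0}. Take $T=\tau(1)$ and $\ell_i=2^i$ for $i\in\mathbb Z$. The active indices are $i\le0$. Put $t_*=\lim_{i\to-\infty}t_i^*$. On $[t_0,t_*]$ we have $-\ell_i\le M\le H(\ell_i)$ for every $i\le0$, so $M=0$ there. Since $M(t_i^*)>0$, it follows that $t_i^*>t_*$.

Thus $b$, with $b(t_*)=0$, is a singular barrier on $[t_*,T]$. It satisfies $b(T)=2-1=1$, and \eqref{eq:cost} gives
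\[
-\ln\Pi(b)\le\sum_{i\le0}2^i\varphi(2^i)\le2\int_0^1\varphi<\infty.
\]
Apply Lemma~\ref{lem:real} with initial time $t_*$ and $\varepsilon=1/2$. If $t_*>t_0$, then $\mu=0$ on $[t_0,t_*]$ and no window contains $t_*$. The coefficients therefore vanish at time $t_*$, and we extend them by zero to $[t_0,t_*]$. From every $x_0\ne0$, with probability at least $\Pi(b)/2>0$, we have $\rho>T$ and $V(x(T))\ge G(1)$. This violates (ii).
\end{proof}

\begin{theorem}\label{th:fixedsharp}
Let $K$ be a rate with $\Theta<\infty$, and suppose that $D(\infty)<\infty$. Then there is a scalar system with pathwise unique solutions that satisfies A1--A3 and has $P\{\rho=\infty\}>0$ for some initial value.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:real}, it suffices to find a barrier on $I_\infty$ with positive weight.

\emph{Step 1: a barrier $z$ with summable upward jumps.} Put $\eta_k=2^{-k}\Theta/16$ for $k\ge0$. Start from $z(t_0)=\Theta-2\eta_0$, with a counter equal to $1$. While the counter equals $k$, let $z$ follow the increments of $M$, with two kinds of reset:
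\begin{itemize}
\item on reaching $\eta_k$, it jumps up to $2\eta_k$;
\item on reaching $\Theta-\eta_k$, it jumps down to $\Theta-2\eta_k$.
\end{itemize}
The counter increases by one just after each downward reset whose preceding reset was upward.

Each increase of the counter requires a new rise of $M$ by at least $\Theta/2$. With counter $k$, each reset requires a new change of $M$ by at least $\eta_k$. Since $M$ is uniformly continuous on bounded intervals, the resets are locally finite. So $z$ is a barrier.

Let $r_k$ be the time of the last reset before the first upward reset with counter $k$, or $t_0$ if there is none. Then $z(r_k+)\ge\Theta-2\eta_{k-1}$. Let $u$ be the time of any upward reset with counter $k$, and let $a$ be the total size of the resets in $(r_k,u]$. All of them are upward, so $2\eta_k=z(r_k+)+M(u)-M(r_k)+a$. Hence
\[
a\le\big(M(r_k)-M(u)-\Theta\big)^++4\eta_{k-1}.
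\]
The intervals $[r_k,u]$ for different $k$ are disjoint. So the upward jumps of $z$ have total size at most $D(\infty)+4\sum_k\eta_k<\infty$.

\emph{Step 2: moving the jumps away from zero.} If $z$ has finitely many upward jumps, then $\Pi(z)>0$ and we are done. Otherwise, let $v_1$ be the time of an upward jump so late that the upward jumps in $[v_1,\infty)$ total less than $\Theta/4$. Let $u_k$ be the first time after $v_k$ at which $z=\Theta/2$, and let $v_{k+1}$ be the first time after $u_k$ at which $z=\Theta/4$. The sequence ends if one of these times is infinite.

No reset enters or crosses $(\Theta/8,7\Theta/8)$. So these times are locally finite, and every upward jump from $v_1$ on lies in some $[v_k,u_k)$. Let $a_k$ be the total size of the jumps in $[v_k,u_k)$, and replace them by a single jump of size $a_k$ at $v_k$. The resulting function $b$ satisfies $z\le b<3\Theta/4$ on each $(v_k,u_k)$, and $b=z$ elsewhere. Hence $b$ is a barrier.

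For $k\ge2$, the jump at $v_k$ goes from $\Theta/4$ to $\Theta/4+a_k$. Its factor in $\Pi(b)$ is at least $\exp(-a_k\max_{[\Theta/4,\Theta/2]}h)$. There are only finitely many other upward jumps, and $\sum_ka_k<\infty$. Thus $\Pi(b)>0$.
\end{proof}

Theorems~\ref{th:stab}--\ref{th:fixedsharp} together give the characterizations announced in the introduction.

\begin{corollary}\label{cor:iff}
Fix a continuous gain $\mu$ and a rate $K$.
\begin{enumerate}
\item[(a)] Let $K$ be concave. Every system satisfying A1--A3 is finite-time stable in probability if and only if \eqref{eq:Iinf} holds.
\item[(b)] Let $K$ be concave. Every system satisfying A1 and A2 is finite-time stable in probability for absorbed solutions if and only if both \eqref{eq:Iinf} and \eqref{eq:I0} hold.
\item[(c)] Let $\Theta<\infty$. Every system satisfying A1--A3 is finite-time stable in probability if and only if $D(\infty)=\infty$.
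\end{enumerate}
\end{corollary}

\begin{remark}
(i) For $K(v)=v^\kappa+av$ with $a>0$ and $0\le\kappa<1$, we have $h\ge a$. Condition \eqref{eq:Iinf} then reduces to $\inf M=-\infty$.

(ii) For $\Theta<\infty$ and the zero-mean gain $\mu(t)=a\cos t$, the condition in (c) is exactly $2|a|>\Theta$. In that case $D(T)$ grows linearly. Theorem~\ref{th:fixed} then bounds the mean settling time uniformly in $x_0$.
\end{remark}

\section{An example}\label{S5}

\begin{example}
Let $t_0=0$ and $\alpha>0$, and let $\mu=M'$, where
\[
M(t)=t\big(\ln^\alpha(e+t)\sin^2t-1\big).
\]
Here $\limsup_{t\to\infty}M(t)/t=+\infty$, so $\mu$ is not a UASF. Consider the system
\begin{equation}\label{eq:ex}
dx=\frac12\Big(\mu^+(t)\frac{x}{1+x^{2/3}}-\mu^-(t)x^{1/3}-x\Big)dt+x\cos x\,dW.
\end{equation}
For $V=x^2$,
\[
\cL V=\mu^+(t)\frac{x^2}{1+x^{2/3}}-\mu^-(t)x^{4/3}-x^2\sin^2x\le\mu(t)V^{2/3}.
\]
Also $\cL V\le\mu^+(t)V$. By Remark~\ref{rem:ass}, A1--A3 hold with $K(v)=v^{2/3}$.

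We have $M(t)\ge-t$, with equality at the multiples of $\pi$. Hence $\ell\le\tau(\ell)\le\ell+\pi$ and $T-\pi\le L(T)\le T$. Evaluating $M$ at the odd multiples of $\pi/2$ shows that $H(\ell)\sim\ell\ln^\alpha\ell$. Therefore
\[
\varphi(\ell)\sim\frac{3}{\ell\ln^\alpha\ell},\qquad\ell\to\infty,
\]
and \eqref{eq:Iinf} holds exactly when $\alpha\le1$.

For $\alpha\le1$, Theorem~\ref{th:stab} shows that the trivial solution of \eqref{eq:ex} is finite-time stable in probability. For fixed $x_0$ and $T\to\infty$, Theorem~\ref{th:tail} gives
\[
P\{\rho>T\}\le\begin{cases}\exp\Big(-\dfrac{3+o(1)}{1-\alpha}(\ln T)^{1-\alpha}\Big),&\alpha<1,\\[2mm](\ln T)^{-3+o(1)},&\alpha=1.\end{cases}
\]

For $\alpha>1$, Theorem~\ref{th:sharp} gives another scalar system, with pathwise unique solutions, for which $V=x^2$ satisfies the same inequality $\cL V\le\mu(t)V^{2/3}$ and $P\{\rho=\infty\}>0$. By contrast, every noise-free system with this inequality has $Y(t)\le y_0+M(t)$ before $\rho$. It therefore reaches the origin by time $y_0+\pi$, whatever the value of $\alpha$. The threshold $\alpha=1$ is thus due entirely to the noise.
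\end{example}

\section{Conclusions}\label{S6}

We have determined which continuous gains make $\cL V\le\mu(t)K(V)$ a valid test for finite-time stability in probability, for systems that satisfy the non-explosion condition A1 and have a unique zero solution. For concave rates, the answer is an integral test, and it comes with the best possible bound on the tail of the settling time. An additional test at zero settles the case of absorbed solutions without uniqueness. For fixed-time rates, the answer is a condition on the truncated variation of $\int\mu$.

All statements concern a fixed initial time. We do not claim that the exponent in Theorem~\ref{th:fixed} is optimal for each rate. For a nonconcave rate with $\Theta=\infty$, applying Theorem~\ref{th:stab} to $F\circ V$ with the constant rate $1$ gives a sufficient condition, but we have not determined the exact one.

{\small
\begin{thebibliography}{99}
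\setlength{\itemsep}{0pt}

\bibitem{BB} Bhat, S. P., \& Bernstein, D. S. (2000). Finite-time stability of continuous autonomous systems. \emph{SIAM Journal on Control and Optimization}, 38(3), 751--766.

\bibitem{Zhou20} Zhou, B. (2020). Finite-time stability analysis and stabilization by bounded linear time-varying feedback. \emph{Automatica}, 121, Article 109191.

\bibitem{CJ} Chen, W., \& Jiao, L. C. (2010). Finite-time stability theorem of stochastic nonlinear systems. \emph{Automatica}, 46(12), 2105--2108.

\bibitem{YKMY} Yin, J., Khoo, S., Man, Z., \& Yu, X. (2011). Finite-time stability and instability of stochastic nonlinear systems. \emph{Automatica}, 47(12), 2671--2677.

\bibitem{YYK19} Yu, X., Yin, J., \& Khoo, S. (2019). Generalized Lyapunov criteria on finite-time stability of stochastic nonlinear systems. \emph{Automatica}, 107, 183--189. Theorem numbers refer to arXiv:1810.07927.

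\bibitem{YYK21} Yu, X., Yin, J., \& Khoo, S. (2021). New Lyapunov conditions of stochastic finite-time stability and instability of nonlinear time-varying SDEs. \emph{International Journal of Control}, 94(6), 1674--1681.

\bibitem{Min} Min, H., Shi, S., Xu, S., Guo, J., \& Zhang, Z. (2023). Fixed-time Lyapunov criteria of stochastic nonlinear systems and its generalization. \emph{IEEE Transactions on Automatic Control}, 68, 5052--5058.

\bibitem{ZX} Zhang, T., \& Xu, S. (2022). Predefined-time stabilization for nonlinear stochastic systems. arXiv:2205.04647.

\bibitem{Bingol} Bing\"ol, \"O. (2026). From asymptotic to designer-assigned-time control: A review of stability notions, design mechanisms, and controller architectures. arXiv:2610.11964.

\bibitem{ZY} Zhang, W., \& Yao, L. (2022). Improved finite-time stability and instability theorems for stochastic nonlinear systems. arXiv:2207.11642.

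\bibitem{ZE} Zhou, B., \& Egorov, A. V. (2016). Razumikhin and Krasovskii stability theorems for time-varying time-delay systems. \emph{Automatica}, 71, 281--291.

\bibitem{DFG} Douc, R., Fort, G., \& Guillin, A. (2009). Subgeometric rates of convergence of $f$-ergodic strong Markov processes. \emph{Stochastic Processes and their Applications}, 119(3), 897--923.

\bibitem{MW} Menshikov, M., \& Williams, R. J. (1996). Passage-time moments for continuous non-negative stochastic processes and applications. \emph{Advances in Applied Probability}, 28(3), 747--762.

\bibitem{AY} Az\'ema, J., \& Yor, M. (1979). Une solution simple au probl\`eme de Skorokhod. \emph{S\'eminaire de Probabilit\'es XIII}, Lecture Notes in Mathematics 721, 90--115. Berlin: Springer.

\bibitem{DS} Dubins, L. E., \& Savage, L. J. (1965). \emph{How to Gamble If You Must: Inequalities for Stochastic Processes}. New York: McGraw-Hill.

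\bibitem{Lo} {\L}ochowski, R. M. (2011). Truncated variation, upward truncated variation and downward truncated variation of Brownian motion with drift: their characteristics and applications. \emph{Stochastic Processes and their Applications}, 121(2), 378--393.

\bibitem{LG} {\L}ochowski, R. M., \& Ghomrasni, R. (2015). The play operator, the truncated variation and the generalisation of the Jordan decomposition. \emph{Mathematical Methods in the Applied Sciences}, 38(3), 403--419.

\bibitem{IW} Ikeda, N., \& Watanabe, S. (1989). \emph{Stochastic Differential Equations and Diffusion Processes} (2nd ed.). Amsterdam: North-Holland.

\bibitem{KS} Karatzas, I., \& Shreve, S. E. (1991). \emph{Brownian Motion and Stochastic Calculus} (2nd ed.). New York: Springer.

\end{thebibliography}}

\end{document}
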